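\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Herm}{Herm}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Quantum Doeblin Coefficients:\\ A Short Proof of the Exclusion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Doeblin coefficient of a classical channel measures how well a receiver can name a message that was not sent. George, Hirche, Nuradha, and Wilde proved the quantum version of this statement: every cone-restricted Doeblin coefficient equals the value of an entanglement-assisted exclusion game whose measurement operators lie in the cone. We give a shorter, self-contained proof. The earlier argument brings an arbitrary strategy into a normal form by means of Nielsen's theorem on entanglement transformations. We leave the strategy untouched and observe that a minorization of the quantum channel is inherited by every classical channel built from it. One separating hyperplane and dense coding then give the matching strategy. The proof covers all the cones in the original theorem and does not need its relative-interior hypothesis.
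\end{abstract}

\section{Introduction}

\subsection{Background}

For a classical channel with transition probabilities $P(y|x)$, the Doeblin coefficient \cite{Doeblin} is
\begin{equation}\label{eq:classical}
\alpha(P):=\sum_{y}\min_{x}P(y|x).
\end{equation}
It is the largest total mass of a minorant of $P$, meaning a function $r$ with $r(y)\le P(y|x)$ for all $x$ and $y$. Divided by the number of inputs, it is also the least error probability of a receiver who must exclude one value of a uniformly random input \cite{MS}.

For a quantum channel $\cN$, the minorants are the replacer maps $\rho\mapsto\Tr[\rho]X$, with $X$ Hermitian, that lie below $\cN$ in a chosen order \cite{Wolf,Hirche}. George, Hirche, Nuradha, and Wilde \cite{GHNW} showed that the link with exclusion survives. For the completely positive order, the largest possible $\Tr[X]$ is the entanglement-assisted exclusion value of $\cN$. Their Theorem~2 proves this for a whole class of orders, each corresponding to a restriction on the receiver's measurement. We call it the \emph{exclusion theorem}. It is the central operational result of \cite{GHNW} and the subject of this paper.

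The only proof that we know of is the one in \cite[Appendix~A]{GHNW}, which adapts arguments for the communication value from \cite[Theorem~6]{CGDJ} and \cite[Theorem~10]{GC}. Most of it is devoted to the lower bound on the error of an arbitrary strategy. Nielsen's theorem \cite{Nielsen} is first used to replace the shared state by a maximally entangled one. The message set is enlarged to absorb the measurement outcomes of that conversion, and the dimension is padded. The Kraus operators of the new encoders are then moved to the receiver's side. Finally, the resulting operators are assembled into one, which is checked to be feasible for the dual cone program.

\subsection{Summary of Contributions}

Our proof replaces that construction by the single inequality
\begin{equation}\label{eq:intro}
P(y|x)\ \ge\ \Tr[\Lambda^y(\varphi_R\otimes X)].
\end{equation}
Here $P$ is the classical channel produced by a strategy, $(\Lambda^y)_y$ is the receiver's measurement, $\varphi_R$ is the receiver's share of the entangled state, and $X$ defines a minorant of $\cN$. The right-hand side is independent of $x$ and sums to $\Tr[X]$, which gives the lower bound. In more detail:
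\begin{enumerate}
\item We prove the exclusion theorem in full, including the equality of the primal and dual cone programs (Theorem~\ref{thm:main}). Apart from linear algebra, we use only separation of convex sets in finite dimensions. Table~\ref{tab:compare} compares the two proofs.
\item We deduce the singlet-fraction formula and the unassisted exclusion formula of \cite{GHNW}. A change of sign gives the corresponding theorems of \cite{CGDJ,GC} (Section~\ref{sec:cons}).
\item We show by an example that the dense-coding effect, which our proof retains, is itself a consequence of the theorem. The same example contradicts a separate statement about qubit channels, \cite[Theorem~5]{GHNW}, and we prove a corrected form of it (Section~\ref{sec:example}).
\end{enumerate}

The ingredients have precedents. Subtracting a free component and using positivity of the remainder is Doeblin's own method, and it underlies the bounds on exclusion tasks in resource theories \cite{Uola,DS}. The closest use that we know of is by Takagi, Wang, and Hayashi \cite[Theorem~4]{TWH}. They compare a channel with replacer channels in order to characterize discrimination, under unrestricted measurements, of ensembles with a common reference marginal. Our optimal strategy is the variant of dense coding \cite{BW} already used in \cite{CGDJ,GC,GHNW}, and our separation step specializes the textbook proof of conic duality. The contribution here is to apply the replacer comparison to Hermitian minorants and restricted measurements, which makes the whole normal-form construction unnecessary.

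\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline\hline
Part of the proof & Ref.~\cite[Appendix~A]{GHNW} & This paper\\
\hline\hline
Shared state & Converted by Nielsen's theorem & Unchanged\\
Messages and dimensions & Enlarged & Unchanged\\
Lower bound & Dual point built from the strategy & Inequality \eqref{eq:intro}\\
Duality & Slater's theorem, quoted & One hyperplane\\
Upper bound & Dense coding & Dense coding\\
Hypothesis on the identity & $I\in\operatorname{relint}(\cK)$ & $I\in\cK$\\
\hline\hline
\end{tabular}
\caption{The two proofs of the exclusion theorem.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

All Hilbert spaces are finite dimensional and all alphabets are finite. We fix an input space $A$ of dimension $d$ and an output space $B$. Put $|\gamma\rangle:=\sum_{l=0}^{d-1}|l\rangle|l\rangle$ and $\gamma:=|\gamma\rangle\langle\gamma|$. A linear map $\cM_{A\to B}$ has Choi operator $\Gamma^{\cM}:=(\id\otimes\cM)(\gamma)$. In particular, the replacer map $\cR^X(\rho):=\Tr[\rho]X$ has Choi operator $I_A\otimes X$.

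Any vector $|\psi\rangle\in R\otimes A$ equals $(V\otimes I)|\gamma\rangle$, where $V\colon A\to R$ is its matrix of coefficients. Since $V$ and $\cM$ act on different factors, every operator $\Lambda$ on $R\otimes B$ satisfies
\begin{equation}\label{eq:vec}
\Tr\!\big[\Lambda\,(\id\otimes\cM)(|\psi\rangle\langle\psi|)\big]
=\Tr\!\big[(V^\dagger\otimes I)\Lambda(V\otimes I)\,\Gamma^{\cM}\big].
\end{equation}

The $d^2$ Weyl unitaries are given by $U_{(j,k)}|l\rangle:=e^{2\pi i kl/d}|l+j\rangle$ for $j,k\in\mathbb{Z}_d$. Summing first over $k$ and then over $j$ gives $\sum_xU_x|l\rangle\langle m|U_x^\dagger=d\,\delta_{lm}I$. Therefore every operator $Y$ on $A\otimes B$ satisfies
\begin{equation}\label{eq:weyl}
\frac1d\sum_x(U_x\otimes I)Y(U_x^\dagger\otimes I)=I_A\otimes\Tr_A[Y].
\end{equation}

\subsection{Cones and Doeblin Coefficients}

Let $\cK$ be a closed convex cone of positive semidefinite operators on $A\otimes B$. Its dual cone is
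\[
\cK^*:=\{Z\in\Herm(A\otimes B):\Tr[YZ]\ge0\text{ for all }Y\in\cK\}.
\]
This cone contains all positive semidefinite operators. It thus has nonempty interior and, being convex, is the closure of that interior. We use two standard facts \cite[Sections~2.5.1 and~2.6.1]{BV}. First, for disjoint nonempty convex subsets of a Euclidean space, some nonzero linear functional is at most a constant $c$ on the first set and at least $c$ on the second. Second, $\cK^{**}=\cK$.

\begin{definition}[Cone-Restricted Doeblin Coefficient \cite{GHNW}]
For a quantum channel $\cN_{A\to B}$, set
\begin{equation}\label{eq:primal}
\alpha_{\cK}(\cN):=\sup_{X\in\Herm(B)}\big\{\Tr[X]:\Gamma^{\cN}-I_A\otimes X\in\cK^*\big\}.
\end{equation}
\end{definition}

This quantity is written $\alpha_{I,\cK}(\cN)$ in \cite{GHNW}. For the full positive semidefinite cone it is the quantum Doeblin coefficient $\alpha(\cN)$.

\subsection{The Exclusion Game}

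The receiver holds the channel output together with an auxiliary system $R$. For each $R$, let $\cK_R$ be the set of positive semidefinite operators on $R\otimes B$ that may be used as measurement operators, with $\cK_A=\cK$. In \cite[Theorem~2 and Appendix~A]{GHNW}, these sets are cones that are carried into one another by completely positive maps on the auxiliary system. We need only the following special case of that hypothesis:
\begin{equation}\label{eq:inv}
(V^\dagger\otimes I)\Lambda(V\otimes I)\in\cK
\qquad\text{for all }R,\ \text{all }\Lambda\in\cK_R,\ \text{and all linear }V\colon A\to R.
\end{equation}

\begin{definition}[Exclusion Value \cite{GHNW}]
A \emph{strategy} consists of a shared state $\varphi_{RA'}$, encoding channels $(\mathcal{E}^x_{A'\to A})_{x\in\cX}$, and a POVM $(\Lambda^y)_{y\in\cY}$ with elements in $\cK_R$. Used with $\cN$, it produces the classical channel
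\begin{equation}
P(y|x):=\Tr\!\big[\Lambda^y(\id\otimes\cN)(\rho^x)\big],
\qquad \rho^x:=(\id_R\otimes\mathcal{E}^x)(\varphi).
\end{equation}
If $\cY=\cX$, its \emph{score} is $\sum_xP(x|x)$. The \emph{exclusion value} $\cG^{\cK}(\cN)$ is the infimum of the score over all such strategies.
\end{definition}

The score is $|\cX|$ times the probability that the receiver excludes the message that was actually sent, when that message is uniformly random. Ref.~\cite{GHNW} takes $\varphi$ to be pure. This does not affect the value, because the optimal strategy below uses a pure state.

\section{Exclusion Value of a Quantum Channel}

\begin{theorem}[Exclusion Theorem]\label{thm:main}
Let $\cK$ be a closed convex cone of positive semidefinite operators on $A\otimes B$ that contains $I_{AB}$, and suppose that \eqref{eq:inv} holds. Then every quantum channel $\cN_{A\to B}$ satisfies
\begin{equation}\label{eq:main}
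\alpha_{\cK}(\cN)=\cG^{\cK}(\cN)=\min_P\alpha(P)
=\min_{Y\in\cK}\big\{\Tr[Y\Gamma^{\cN}]:\Tr_A[Y]=I_B\big\},
\end{equation}
where $P$ ranges over the classical channels produced by strategies. The exclusion value is attained with $d^2$ messages and a maximally entangled state of Schmidt rank $d$.
\end{theorem}

This statement contains Theorem~2 and Corollary~1 of \cite{GHNW}.

\begin{proof}
Write $\Gamma:=\Gamma^{\cN}$ and $a:=\alpha_{\cK}(\cN)$. The number $a$ is finite: $X=0$ is feasible in \eqref{eq:primal}, and pairing the constraint with $I_{AB}\in\cK$ gives $d\Tr[X]\le\Tr[\Gamma]$.

\medskip\noindent
\emph{Step 1: Minorants pass to the classical channel.}
Fix a strategy and a feasible $X$. The map $\cM:=\cN-\cR^X$ has its Choi operator in $\cK^*$. By \eqref{eq:vec} and \eqref{eq:inv}, the inequality $\Tr[\Lambda^y(\id\otimes\cM)(\rho)]\ge0$ holds for pure states $\rho$, and so by linearity for all states. Apply it to $\rho^x$, whose marginal on $R$ is $\varphi_R$ because $\mathcal{E}^x$ preserves the trace. This gives
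\begin{equation}\label{eq:minor}
P(y|x)\ \ge\ \Tr\!\big[\Lambda^y(\id\otimes\cR^X)(\rho^x)\big]=\Tr[\Lambda^y(\varphi_R\otimes X)].
\end{equation}
Minimizing over $x$ and summing over $y$ yields $\alpha(P)\ge\Tr[X]$. Hence $\alpha(P)\ge a$. A score is at least $\alpha(P)$ by \eqref{eq:classical}, so every score is at least $a$.

\medskip\noindent
\emph{Step 2: A separating hyperplane.}
The affine space $L:=\{\Gamma-I\otimes X: X\in\Herm(B),\ \Tr[X]=a\}$ misses the interior of $\cK^*$, since otherwise some $X+\varepsilon I$ would be feasible with trace larger than $a$. So there are a Hermitian $Y\ne0$ and a real $c$ such that $\Tr[Y\,\cdot\,]$ is at most $c$ on $L$ and at least $c$ on $\cK^*$. As $\cK^*$ is a cone, this forces $c\le0$ and $Y\in\cK^{**}=\cK$. The inequality on $L$ now implies
\begin{equation}\label{eq:sep}
\Tr[Y\Gamma]\le\Tr\!\big[\Tr_A[Y]\,X\big]\qquad\text{whenever }\Tr[X]=a.
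\end{equation}
Any real multiple of a traceless Hermitian operator can be added to $X$ here. Thus $\Tr_A[Y]$ is orthogonal to all such operators, and so is a multiple of $I_B$. The multiple is positive because $Y\ge0$ and $Y\neq0$. After rescaling, we have
\begin{equation}\label{eq:Y}
Y\in\cK,\qquad \Tr_A[Y]=I_B,\qquad \Tr[Y\Gamma]\le a.
\end{equation}

\medskip\noindent
\emph{Step 3: Dense coding.}
Let $Y$ be any element of $\cK$ with $\Tr_A[Y]=I_B$. Take $R$ and $A'$ to be copies of $A$, share the state $\gamma/d$, and encode $x\in\mathbb{Z}_d^2$ by the unitary $U_x^T$. The encoded vector is $(I\otimes U_x^T)|\gamma\rangle/\sqrt d=(V_x\otimes I)|\gamma\rangle$, where $V_x:=U_x/\sqrt d$. Decode with
\[
\Lambda^x:=(V_x\otimes I)Y(V_x^\dagger\otimes I).
\]
These operators lie in $\cK$ by \eqref{eq:inv} and sum to the identity by \eqref{eq:weyl}. By \eqref{eq:vec}, we have $P(x|x)=\Tr[Y\Gamma]/d^2$ for each $x$, so the score is $\Tr[Y\Gamma]$.

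\medskip
By Steps 1 and 3, each of the three minimization problems in \eqref{eq:main} has value at least $a$. The operator in \eqref{eq:Y} and its dense-coding strategy attain $a$ in all three.
\end{proof}

\section{Further Interpretations}\label{sec:cons}

\subsection{Minimum Singlet Fraction}

We first recover \cite[Theorem~1]{GHNW}. The deduction is the one used there, and it goes back to \cite{KRS}.

\begin{corollary}
With $\Phi:=\gamma/d$, every quantum channel $\cN_{A\to B}$ satisfies
\begin{equation}
\alpha(\cN)=d^2\min_{\cD}\Tr\!\big[\Phi\,(\id\otimes(\cD\circ\cN))(\Phi)\big],
\end{equation}
where $\cD$ ranges over the quantum channels from $B$ to $A$.
\end{corollary}

\begin{proof}
The operators $Y\ge0$ with $\Tr_A[Y]=I_B$ are the Choi operators of the unital completely positive maps, that is, of the adjoints $\cD^\dagger$. Moreover, $\Tr[\Gamma^{\cD^\dagger}\Gamma^{\cN}]=\Tr[\gamma\,(\id\otimes(\cD\circ\cN))(\gamma)]$. Now apply Theorem~\ref{thm:main} to the positive semidefinite cone.
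\end{proof}

\subsection{Exclusion without Entanglement}

The induced Doeblin coefficient is
\[
\alpha_I(\cN):=\sup_{X\in\Herm(B)}\{\Tr[X]:X\le\cN(\rho)\text{ for all states }\rho\}.
\]
Call a strategy \emph{unassisted} if $R$ is one dimensional and the POVM on $B$ is arbitrary. The next statement is obtained in \cite[Propositions~6--8]{GHNW}.

\begin{corollary}
Over unassisted strategies, the minimum score and the minimum of $\alpha(P)$ both equal $\alpha_I(\cN)$.
\end{corollary}

\begin{proof}
Let $\cK_R$ be the cone of separable operators on $R\otimes B$. It is closed \cite[Proposition~6.8]{Watrous}, contains the identity, and satisfies \eqref{eq:inv}. The identity $\Tr[(\rho^T\otimes Q)\Gamma^{\cM}]=\Tr[Q\,\cM(\rho)]$ shows that $\alpha_{\cK}=\alpha_I$. Theorem~\ref{thm:main} therefore gives the lower bounds, together with a separable $Y$ such that $\Tr_A[Y]=I_B$ and $\Tr[Y\Gamma^{\cN}]=\alpha_I(\cN)$. Following \cite[Proposition~2]{CGDJ}, write $Y=\sum_x\rho_x^T\otimes\Lambda^x$ with states $\rho_x$ and operators $\Lambda^x\ge0$. Then $(\Lambda^x)_x$ is a POVM. Sending $\rho_x$ and measuring with this POVM gives the score $\Tr[Y\Gamma^{\cN}]$.
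\end{proof}

\subsection{Communication Value}

Maximizing the score gives the cone-restricted communication value of \cite{CGDJ,GC}, and the same proof evaluates it.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the maximum score equals
\begin{equation}
\inf_{Z\in\Herm(B)}\big\{\Tr[Z]:I_A\otimes Z-\Gamma^{\cN}\in\cK^*\big\}.
\end{equation}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} works for any map with a Hermitian Choi operator $\Gamma$, provided that the initial feasible point $X=0$ is replaced by $X=-\|\Gamma\|_\infty I$. Apply it to $-\cN$ and put $Z=-X$.
\end{proof}

\section{Example Channels}\label{sec:example}

\subsection{A Channel That Requires Dense Coding}

For $d\ge2$, consider the channel
\begin{equation}
\cN_d(\rho):=\frac{d\Tr[\rho]\,I-\rho}{d^2-1},
\qquad
\Gamma^{\cN_d}=\frac{dI-\gamma}{d^2-1}\ge0.
\end{equation}
The operator $Y=\gamma$ satisfies $\Tr_A[Y]=I$ and $\Tr[Y\Gamma^{\cN_d}]=0$, so $\alpha(\cN_d)=0$.

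Every strategy has score $\Tr[X]$ on $\cR^X$. A strategy with score $s$ on the identity channel therefore has score $(d^2-s)/(d^2-1)$ on $\cN_d$. For this channel, the exclusion theorem says exactly that the supremum of $s$ is $d^2$. Without entanglement one has $s\le\sum_x\Tr[\Lambda^x]=d$. Thus any proof of the theorem also establishes the factor-$d$ advantage of dense coding. Since $s\le|\cX|$, the number of messages in Theorem~\ref{thm:main} cannot be lowered in general.

\subsection{Qubit Channels}

Let $\eta_{\Tr}(\cN):=\sup_{\rho\ne\omega}\|\cN(\rho-\omega)\|_1/\|\rho-\omega\|_1$ be the trace-distance contraction coefficient, where $\rho$ and $\omega$ are states.

\begin{remark}
Theorem~5 of \cite{GHNW} asserts that a qubit channel has $\alpha(\cN)>0$ if and only if $\eta_{\Tr}(\cN)<1$. The ``if'' direction fails. We have just seen that $\alpha(\cN_2)=0$, whereas $\cN_2(\rho-\omega)=-(\rho-\omega)/3$ gives $\eta_{\Tr}(\cN_2)=1/3$. Pathirana \cite[Appendix~A]{Pathirana} has already observed that the two conditions differ for qubit channels. The exclusion theorem does not depend on this assertion.
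\end{remark}

The equivalence is true with $\alpha_I$ in place of $\alpha$. This follows from an identity stated in \cite[Section~7.5]{GHNW}, for which an explicit minorant gives a short proof.

\begin{proposition}
Every qubit channel satisfies $\alpha_I(\cN)=1-\eta_{\Tr}(\cN)$.
\end{proposition}

\begin{proof}
Let $\cN$ act on Bloch vectors by $w\mapsto t+Tw$, and let $\vec\sigma$ be the vector of Pauli operators. Since $v\cdot\vec\sigma$ has eigenvalues $\pm|v|$, we have $\eta_{\Tr}(\cN)=\|T\|_\infty=:\eta$. The operator $X:=\frac12((1-\eta)I+t\cdot\vec\sigma)$ has trace $1-\eta$. It is feasible, because $\cN(\rho)-X=\frac12(\eta I+(Tw)\cdot\vec\sigma)\ge0$ whenever $\rho$ has Bloch vector $w$.

Conversely, let $X$ be feasible. Choose a unit vector $w$ with $|Tw|=\eta$, and let $\rho_\pm$ have Bloch vectors $\pm w$. The two operators $\cN(\rho_\pm)-X$ are positive semidefinite with trace $1-\Tr[X]$. The triangle inequality then gives $2\eta=\|\cN(\rho_+)-\cN(\rho_-)\|_1\le2(1-\Tr[X])$.
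\end{proof}

\section{Conclusion}

\subsection{Summary}

The lower bound in the exclusion theorem holds for the same reason as its classical counterpart: a minorant of the channel contributes the same amount to the score of every strategy, and the remainder contributes a nonnegative amount. No normal form for strategies is needed. The hyperplane that certifies the optimal value of $\Tr[X]$ supplies the measurement for an optimal dense-coding strategy.

\subsection{Open Questions}

Theorem~\ref{thm:main} and Section~\ref{sec:example} show that $d^2$ messages always suffice and are sometimes necessary. We have not determined the least number of messages that attains the exclusion value of a given channel, and it would be useful to describe this number in terms of the Choi operator.

\begin{thebibliography}{99}

\bibitem{Doeblin} W.~Doeblin, Sur les propri\'et\'es asymptotiques de mouvements r\'egis par certains types de cha\^ines simples, \emph{Bull. Math. Soc. Roumaine Sci.} \textbf{39} (1937).

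\bibitem{MS} A.~Makur and J.~Singh, Doeblin coefficients and related measures, arXiv:2309.08475.

\bibitem{Wolf} M.~M.~Wolf, \emph{Quantum Channels and Operations: Guided Tour}, lecture notes (2012), Theorem~8.17.

\bibitem{Hirche} C.~Hirche, Quantum Doeblin coefficients: A simple upper bound on contraction coefficients, arXiv:2405.00105.

\bibitem{GHNW} I.~George, C.~Hirche, T.~Nuradha, and M.~M.~Wilde, Quantum Doeblin coefficients: Interpretations and applications, \emph{Quantum} \textbf{10}, 2115 (2026), arXiv:2503.22823.

\bibitem{CGDJ} E.~Chitambar, I.~George, B.~Doolittle, and M.~Junge, The communication value of a quantum channel, \emph{IEEE Trans. Inf. Theory} \textbf{69}, 1660 (2023), arXiv:2109.11144.

\bibitem{GC} I.~George and E.~Chitambar, Cone-restricted information theory, arXiv:2206.04300.

\bibitem{Nielsen} M.~A.~Nielsen, Conditions for a class of entanglement transformations, \emph{Phys. Rev. Lett.} \textbf{83}, 436 (1999).

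\bibitem{Uola} R.~Uola, T.~Bullock, T.~Kraft, J.-P.~Pellonp\"a\"a, and N.~Brunner, All quantum resources provide an advantage in exclusion tasks, arXiv:1909.10484.

\bibitem{DS} A.~F.~Ducuara and P.~Skrzypczyk, Operational interpretation of weight-based resource quantifiers in convex quantum resource theories of states, arXiv:1909.10486.

\bibitem{TWH} R.~Takagi, K.~Wang, and M.~Hayashi, Application of the resource theory of channels to communication scenarios, \emph{Phys. Rev. Lett.} \textbf{124}, 120502 (2020), arXiv:1910.01125.

\bibitem{BW} C.~H.~Bennett and S.~J.~Wiesner, Communication via one- and two-particle operators on Einstein--Podolsky--Rosen states, \emph{Phys. Rev. Lett.} \textbf{69}, 2881 (1992).

\bibitem{BV} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}, Cambridge University Press (2004).

\bibitem{KRS} R.~K\"onig, R.~Renner, and C.~Schaffner, The operational meaning of min- and max-entropy, \emph{IEEE Trans. Inf. Theory} \textbf{55}, 4337 (2009).

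\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press (2018).

\bibitem{Pathirana} L.~Pathirana, Asymptotic replacement for quantum channel products with applications to inhomogeneous matrix product states, arXiv:2605.00157.

\end{thebibliography}

\end{document}
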